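# A Short Proof for the Sublinear Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Clarkson, Hazan and Woodruff: their sublinear perceptron finds an $\varepsilon$-approximate maximum-margin classifier for $n$ points in $d$ dimensions in time $O(\varepsilon^{-2}(n+d)\log n)$. The proof bounds a single exponential moment, using an inequality obtained by multiplying out a polynomial. It needs no regret bound for the sampled losses, no estimate of the bias due to clipping, and no Bernstein inequality. It applies to the original algorithm with its original constants, and raises the success probability from $1/2$ to $1-1/n$. The same argument shows that the clipping step can be deleted.

## 1 Introduction

Training a linear classifier means finding a direction that has a large inner product with each of $n$ given vectors. Clarkson, Hazan and Woodruff [CHW10] showed that this can be done approximately while reading only a small part of the data. Their *sublinear perceptron* maintains a classifier and a distribution over the examples. In each iteration the classifier moves toward one sampled example, and the distribution receives a Multiplicative Weights (MW) update computed from one sampled feature.

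The algorithm is hard to analyze because one feature gives a very noisy estimate of an inner product. The estimate is unbounded, and only its second moment is controlled. Yet the output must be good for all $n$ examples at once. The analysis in [CHW10] first bounds the regret of MW against clipped estimates. It then transfers that bound to the true inner products, and most of the work lies in this transfer.

We bound the regret against the true inner products directly. The multiplier in the MW update is $1-z+z^2$, and

$$(1-z+z^2)(1+z+z^2)=1+z^2+z^4\ge 1. \tag{1}$$

So the *reciprocal* of the multiplier also lies below a quadratic, and two moments of $z$ suffice to control the expected reciprocal of a weight. Consequently, an example against which the algorithm has large regret is very unlikely to have a small share of the total weight. Since no share can exceed one, large regret is itself very unlikely. Figure 1 compares the two proofs.

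| Step | In [CHW10] | Here |
|---|---|---|
| Regret of gradient descent | Lemma A.2 (cited) | Lemma 2.2 (proved) |
| Regret of MW against the estimates | Lemma 2.3 | not needed |
| Bias due to clipping | Lemma B.1 | not needed |
| Bernstein inequality for martingales | Lemma B.3 | not needed |
| Three applications of that inequality | Lemmas 2.4, 2.5 | not needed |
| Tail bound for the second-order term | Lemma 2.6 | not needed |
| Exponential moment of the true regret | not used | Lemma 2.3 |

*Figure 1: Ingredients of the two proofs.*

**Formal Description.** The input is an $n\times d$ matrix $A$, with $n\ge2$, whose rows $A_i$ lie in the Euclidean unit ball $\mathbb B$. Each row is an example multiplied by its label. The *margin* is

$$\sigma\equiv\max_{x\in\mathbb B}\min_i A_ix,$$

and $x\in\mathbb B$ is an *$\varepsilon$-approximate solution* if $\min_iA_ix\ge\sigma-\varepsilon$. We assume $0<\varepsilon\le2$, since for larger $\varepsilon$ every $x\in\mathbb B$ qualifies. A minimum is at most an average, so every $x\in\mathbb B$ and every probability vector $p\in\mathbb R^n$ satisfy

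$$\min_i A_ix\le\sigma\le\|p^\top A\|. \tag{2}$$

As in [CHW10], an arithmetic operation or an access to an entry of $A$ takes unit time.

### 1.1 Related work

The algorithm and the theorem are those of [CHW10, Algorithm 1 and Theorems 2.1, 2.7], and so is the plan of adding the regrets of two players. The quantum and $\ell_q$ extensions [LCW19, LWCW21] reuse the chain of lemmas in Figure 1.

The closest alternative analysis that we know is by Carmon, Jin, Sidford and Tian [CJST20]. They treat stochastic mirror descent with clipping, a related algorithm with exponential updates, and bound its expected duality gap in several geometries. Their proof also has a regret step and a transfer step. It combines a local-norm regret bound, an estimate of the clipping bias, and an auxiliary sequence of iterates that absorbs the noise. Pseudo-regret bounds for heavy-tailed experts, such as those of [SI26], concern a fixed expert. They do not suffice here, because the worst example depends on the random choices.

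Several ideas used below come from earlier work.

- Grigoriadis and Khachiyan [GK95] analyzed their algorithm for zero-sum games, where the samples are bounded, through the expected growth of one potential and Markov's inequality. Direct exponential-moment bounds are also used for stochastic mirror descent with light-tailed noise [LNNEN23].
- Using a pair of quadratics as in (1) to get exponential tails from two moments is the idea behind Catoni's mean estimator [Cat12]. Wang and Ramdas [WR22] give its supermartingale form.
- Telescoping the probability of one expert is the usual relative-entropy argument for MW [FS99].
- Lemma 2.2 is the standard bound for lazy gradient descent, essentially due to Zinkevich [Zin03].

What we add is the observation that the normalized weights of the sublinear perceptron already supply a supermartingale of Catoni's kind. One calculation therefore yields both the regret bound and its concentration.

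## 2 Analysis of the Sublinear Perceptron

We write $[n]$ for $\{1,\dots,n\}$, $v(i)$ for a coordinate of $v$, $e_i$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. For real $z$, let

$$\hat z\equiv\min\{1,\max\{-1,z\}\},\qquad m(z)\equiv1-\hat z+\hat z^2 .$$

Note that $m(z)\ge3/4$, so all the weights below are positive.

### 2.1 The Algorithm and the Main Theorem

With $L=\log n$, the following is Algorithm 1 of [CHW10]. Its clipping of $\tilde v_t(i)$ to $[-1/\eta,1/\eta]$ is built into the function $m$.

> **Algorithm 1** (Sublinear Perceptron [CHW10])
>
> Input: $A$, $\varepsilon$, and $L\ge\log n$.
>
> Set $T\gets\lceil200^2\varepsilon^{-2}L\rceil$, $\ \eta\gets\frac1{100}\sqrt{L/T}$, $\ y_1\gets0$, $\ w_1\gets(1,\dots,1)\in\mathbb R^n$.
>
> For $t=1,\dots,T$:
>
> 1. Set $p_t\gets w_t/\|w_t\|_1$ and $x_t\gets y_t/\max\{1,\|y_t\|\}$.
> 2. Draw $i_t\in[n]$ from $p_t$, and set $y_{t+1}\gets y_t+A_{i_t}^\top/\sqrt{2T}$.
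> 3. Independently draw $j_t\in[d]$, taking $j$ with probability $x_t(j)^2/\|x_t\|^2$.
> 4. For each $i\in[n]$, set $\tilde v_t(i)\gets A_i(j_t)\|x_t\|^2/x_t(j_t)$ and $w_{t+1}(i)\gets w_t(i)\,m(\eta\tilde v_t(i))$.
>
> Return $\bar x\equiv\frac1T\sum_t x_t$.

When $x_t=0$, step 3 is skipped and $\tilde v_t=0$. We also define $p_{T+1}\equiv w_{T+1}/\|w_{T+1}\|_1$ and $\bar p\equiv\frac1T\sum_te_{i_t}$.

Let $\mathbf E_t$ denote expectation given all choices made before iteration $t$. These choices determine $p_t$ and $x_t$. Summing over the $j$ with $x_t(j)\ne0$ gives

$$\mathbf E_t[\tilde v_t(i)]=A_ix_t,\qquad \mathbf E_t[\tilde v_t(i)^2]\le\|A_i\|^2\|x_t\|^2\le1. \tag{3}$$

**Theorem 2.1.** *Algorithm 1 runs in time $O(\varepsilon^{-2}(n+d)L)$.*

*Proof.* Each of the $T$ iterations reads one row and at most one column of $A$. The updates, and the two draws by prefix sums, take $O(n+d)$ operations. ∎

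The quality of the output follows from two lemmas, one for each player. The first is deterministic and standard, and its few lines of proof are in Appendix A.

**Lemma 2.2 (Lazy Gradient Descent).** *In every run,*

$$\Big\|\sum_{t\in[T]}A_{i_t}\Big\|\le\sum_{t\in[T]}A_{i_t}x_t+\tfrac34\sqrt{2T}.$$

The second concerns the regret against example $i$, measured with the true inner products:

$$R(i)\equiv\sum_{t\in[T]}(A_{i_t}-A_i)x_t .$$

We prove it after deducing the theorem.

**Lemma 2.3 (Moment Lemma).** *If $0<\eta\le1/6$, then for every $i\in[n]$,*

$$\mathbf E\big[e^{3\eta R(i)}\big]\le n^3e^{1500\eta^2T}.$$

**Theorem 2.4 (Main Theorem).** *With probability at least $1-e^{-L}$,*

$$\|\bar p^\top A\|-\min_iA_i\bar x\le\varepsilon. \tag{4}$$

*In particular, with $L=\log n$, the sublinear perceptron runs in time $O(\varepsilon^{-2}(n+d)\log n)$, and its output is an $\varepsilon$-approximate solution with probability at least $1-1/n\ge1/2$.*

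*Proof.* Subtract $\min_i\sum_tA_ix_t$ from both sides of Lemma 2.2. Since $L\ge\log2$, this gives

$$T\Big(\|\bar p^\top A\|-\min_iA_i\bar x\Big)\le\max_iR(i)+2\sqrt{LT}. \tag{5}$$

Put $\lambda\equiv\frac{5L}{3\eta}+500\eta T=\big(\frac{500}3+5\big)\sqrt{LT}$. Lemma 2.3 applies because $\eta\le\varepsilon/20000$. By Markov's inequality and a union bound,

$$\operatorname{Prob}\{\max_iR(i)\ge\lambda\}\le n\cdot n^3e^{1500\eta^2T-3\eta\lambda}=n^4e^{-5L}\le e^{-L}.$$

Outside this event, (5) bounds the left side of (4) by $174\sqrt{L/T}\le\varepsilon$. The last claim follows from (2) and Theorem 2.1. ∎

*Proof of Lemma 2.3.* We begin with an inequality for all real $a$ and $b$:

$$\Big(\frac{m(a)}{m(b)}\Big)^3\le1-3a+3b+729(a^2+b^2). \tag{6}$$

Clipping $a$ and $b$ leaves the left side unchanged. It cannot increase the right side, because the parabolas $729z^2\pm3z$ have their minima in $[-1,1]$. So we may assume $|a|,|b|\le1$. By (1), the left side is then at most $(1-a+a^2)^3(1+b+b^2)^3$. Multiplying out gives $3^6=729$ monomials with coefficients $\pm1$. Those of degree at most one sum to $1-3a+3b$, and each of the others is at most $a^2+b^2$. This proves (6).

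Now fix $i$, and let

$$r_t\equiv(A_{i_t}-A_i)x_t,\qquad \rho_t\equiv\mathbf E_t[r_t]=p_t^\top Ax_t-A_ix_t,$$

$$Q_t\equiv\frac{p_t(i)}{p_{t+1}(i)}=\sum_{k\in[n]}p_t(k)\,\frac{m(\eta\tilde v_t(k))}{m(\eta\tilde v_t(i))}.$$

The cube of an average of positive numbers is at most the average of their cubes. Hence (6) and (3) give

$$\mathbf E_t[Q_t^3]\le1-3\eta\rho_t+1458\eta^2 .$$

Since $|r_t|\le2$, and $e^z\le1+z+z^2$ for $|z|\le1$, we also have

$$\mathbf E_t[e^{3\eta r_t}]\le1+3\eta\rho_t+36\eta^2 .$$

Given the past, $Q_t$ depends only on $j_t$, and $r_t$ only on $i_t$, so they are independent. Apply $1+z\le e^z$ to both bounds and multiply. The terms in $\rho_t$ cancel, leaving

$$\mathbf E_t\big[Q_t^3e^{3\eta r_t}\big]\le e^{1500\eta^2}.$$

Finally, $\prod_tQ_t=p_1(i)/p_{T+1}(i)\ge1/n$. Taking conditional expectations for $t=T,\dots,1$ in turn, we obtain

$$n^{-3}\,\mathbf E\big[e^{3\eta R(i)}\big]\le\mathbf E\Big[\prod_{t\in[T]}Q_t^3e^{3\eta r_t}\Big]\le e^{1500\eta^2T}.\qquad∎$$

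The rest of this section gives consequences and a variant. None of it is needed for the main theorem.

### 2.2 Dual Solutions, High Probability and Las Vegas

Inequality (4) bounds a duality gap, and $L$ is a free parameter. The corollaries drawn in [CHW10] therefore need no separate analysis.

**Corollary 2.5 (Dual solution, high probability).** *Let $\delta\in(0,1)$. In worst-case time $O(\varepsilon^{-2}(n+d)\log(n/\delta))$, a single run produces $\bar x$ and $\bar p$ that with probability at least $1-\delta$ satisfy*

$$\min_iA_i\bar x\ge\sigma-\varepsilon\qquad\text{and}\qquad\|\bar p^\top A\|\le\sigma+\varepsilon .$$

*Proof.* Take $L=\log(n/\delta)$ in Theorems 2.1 and 2.4, and use (2). ∎

In [CHW10, Corollary 2.10], this time bound is reached in expectation, by repeating the algorithm and testing each candidate with further samples.

**Corollary 2.6 (Las Vegas).** *Suppose the $M$ nonzero entries of $A$ can be listed in time $O(M+n)$. Then a certified $\varepsilon$-approximate solution can be found in expected time $O(M+\varepsilon^{-2}(n+d)\log n)$.*

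*Proof.* Run Algorithm 1 with $L=\log n$ until (4) holds. Each exact test of (4) costs $O(M+n+d)$, and the expected number of runs is at most two. By (2), an output that passes is $\varepsilon$-approximate. ∎

### 2.3 A Further Simplification: No Clipping

The cube in Lemma 2.3 serves only to accommodate the small step size chosen in [CHW10]. If we may choose the step size, a square root does the job. The constants then improve, and the estimates need not be bounded at all.

**Theorem 2.7.** *Run Algorithm 1 with $T=\lceil121\varepsilon^{-2}L\rceil$ and $\eta=\sqrt{L/T}$, either with $m$ as above or with the unclipped multiplier $m(z)=1-z+z^2$. Then (4) holds with probability at least $1-e^{-L}$.*

*Proof.* Clipping $z$ does not increase $1\pm z+z^2$. Together with (1), this shows that both multipliers satisfy

$$m(z)\le1-z+z^2,\qquad1/m(z)\le1+z+z^2 .$$

Keep the notation of the proof of Lemma 2.3. By Cauchy–Schwarz and (3),

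$$\big(\mathbf E_t[Q_t^{1/2}]\big)^2\le\mathbf E_t\Big[\sum_kp_t(k)\,m(\eta\tilde v_t(k))\Big]\,\mathbf E_t\Big[\frac1{m(\eta\tilde v_t(i))}\Big]\le e^{-\eta\rho_t+2\eta^2}.$$

Since $\eta\le1$, we also have $\mathbf E_t[e^{\eta r_t/2}]\le e^{\eta\rho_t/2+\eta^2}$. Independence and telescoping, as before, give $\mathbf E[e^{\eta R(i)/2}]\le\sqrt n\,e^{2\eta^2T}$.

Thus $\max_iR(i)\le5L/\eta+4\eta T=9\sqrt{LT}$, except with probability at most $n^{3/2}e^{-5L/2}\le e^{-L}$. Inequality (5) holds for any $T$, $\eta$ and $m$. It bounds the left side of (4) by $11\sqrt{L/T}\le\varepsilon$. ∎

## 3 Concluding Remarks

The proof of Lemma 2.3 uses three facts about the problem: the true payoffs lie in $[-1,1]$, their estimates are unbiased with second moment at most one, and the estimates are drawn independently of $i_t$. The geometry of the ball enters the argument through these facts, (2) and Lemma 2.2. The lemma is therefore available with any other primal algorithm and sampler that have the same three properties. We have not revisited the enclosing-ball, kernel or streaming algorithms of [CHW10], or its lower bounds.

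## A A Tool from Online Learning

*Proof of Lemma 2.2.* Let $\gamma\equiv1/\sqrt{2T}$, and let

$$h_t\equiv\min_{s\ge1}\big(s+\|y_t\|^2/s\big).$$

(Up to scaling and a shift, this is the usual Huber potential for the ball.) The minimum is attained at $s_t=\max\{1,\|y_t\|\}$, and $x_t=y_t/s_t$. Using the same $s_t$ at time $t+1$ gives

$$h_{t+1}\le s_t+\frac{\|y_t+\gamma A_{i_t}^\top\|^2}{s_t}\le h_t+2\gamma A_{i_t}x_t+\gamma^2 .$$

We have $h_1=1$, and $h_{T+1}\ge2\|y_{T+1}\|$ by the AM–GM inequality. Summing over $t$,

$$2\gamma\Big\|\sum_tA_{i_t}\Big\|\le1+2\gamma\sum_tA_{i_t}x_t+\gamma^2T .$$

Since $\gamma^2T=1/2$, dividing by $2\gamma$ proves the lemma. ∎
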